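# Soft policy iteration for exploratory Hamilton–Jacobi–Bellman equations at small noise: a sharp log log discount threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for soft policy iteration are usually proved for a "sufficiently large" discount rate $\rho$, with a threshold that depends on the ellipticity $\nu$ of the noise. We determine the order of this threshold for smooth (Gevrey) data. If $\rho\ge C\log\log(1/\nu)$, the iteration converges doubly exponentially, with constants independent of $\nu$. If $1\le\rho\le c\log\log(1/\nu)$, there is a smooth four-dimensional problem on which the error stays above $\exp(-e^{C\rho})$ for $(\log(1/\nu))^{c}$ iterations. Hence no fixed discount makes the convergence uniform in the noise, and the best noise-independent accuracy is $\exp(-e^{\Theta(\rho)})$.

## 1 Introduction

Entropy-regularized control replaces the maximum in the Hamilton–Jacobi–Bellman (HJB) equation by a soft maximum (Wang, Zariphopoulou, and Zhou 2020; Tang, Zhang, and Zhou 2022). Soft policy iteration (PI) solves the resulting equation by alternating a Gibbs update with a linear elliptic problem. It converges at every discount (Huang, Wang, and Zhou 2025). At large discount the convergence is exponential (Tran, Wang, and Zhang 2025), and in fact doubly exponential (Ma, Wang, and Zhang 2024). Recent work treats inexact steps (Jiao et al. 2026) and controlled diffusion with unbounded coefficients (Wang and Zhou 2026). All of these results rely on the smoothing effect of the noise.

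Kim et al. (2025) implement soft PI with physics-informed networks and attribute its stability to the smoothness of the softmax. Their error bound, however, requires $L_\Phi\tilde C_\rho<1$, where $\tilde C_\rho$ is at least of order $(\rho\nu)^{-1/2}$. The discount must therefore be of order $1/\nu$, while their experiments use $\nu=0.005$ and $\rho\le1$. This raises a question. *Can a soft policy take the place of noise? If it cannot, how fast must the discount grow as the noise vanishes?*

Tang, Tran, and Zhang (2023) observed that each noise-free PI step appears to cost a derivative. They add numerical viscosity to avoid this, as do Cho and Kim (2026). The closest work is Gomes et al. (2026). According to its abstract, it gives a viscosity-independent convergence criterion for a Nash–Moser variant of the iteration for the Cauchy problem, in which iterates and residuals are smoothed. We study the unmodified discounted iteration, for which we know of no earlier sharp threshold.

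Our contributions are the following.

- For Gevrey data, a discount of order $\log\log(1/\nu)$ gives doubly exponential convergence with noise-independent constants (Theorem 1). An error bound for learned iterates follows (Corollary 1).
- Below this order, the exact iteration started from zero can stall (Theorem 2). The loss of derivatives is thus visible in the values themselves.
- The two bounds match, both for the discount threshold and for the noise-independent accuracy (Corollary 2).

Several ingredients are classical. PI is Newton's method (Puterman and Brumelle 1979). Offsetting a derivative loss by quadratic convergence goes back to Kolmogorov (1954) and Moser (1966). Jordan blocks cause derivative loss in weakly hyperbolic systems. Newton's method only halves a large curvature, as is familiar from the Riccati iteration of Kleinman (1968). The main new step is to make the PI iterates generate a long chain of Jordan blocks, and to turn the resulting growth into a trap for all later policies.

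## 2 Problem setup

### 2.1 Exploratory HJB equations

Let $U$ be a compact set of positive Lebesgue measure. A policy assigns a density $\pi(x,\cdot)$ on $U$ to each $x\in\mathbb R^d$. The state and the optimal value are

$$dX_t=\int_U b(X_t,u)\pi(X_t,u)\,du\,dt+\sigma\,dW_t,\qquad V(x)=\sup_\pi\mathbb E_x\int_0^\infty e^{-\rho t}\int_U(r-\lambda\log\pi)\pi\,du\,dt .$$

Put $\Sigma=\sigma\sigma^\top$ and $f(x,u,p)=b(x,u)\cdot p+r(x,u)$. The HJB equation is

$$\rho V-\tfrac12\operatorname{tr}(\Sigma D^2V)=H(x,\nabla V),\qquad H(x,p)=\lambda\log\int_Ue^{f(x,u,p)/\lambda}du. \tag{1}$$

**Assumption 1.** Fix $s>1$ and $K\ge1$.

- **(A1)** $\Sigma$ is constant and $\Sigma\succeq2\nu I$, where $0<\nu\le e^{-e}$.
- **(A2)** $b$ and $r$ are continuous, and $|\partial_x^\alpha b|+|\partial_x^\alpha r|\le K^{|\alpha|+1}(|\alpha|!)^s$ for all $\alpha$.
- **(A3)** $\lambda>0$ is fixed and $\rho\ge1$.

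**Notations.** Let $\mathcal L_\beta w=\rho w-\frac12\operatorname{tr}(\Sigma D^2w)-\beta\cdot\nabla w$. For $0<\delta\le1$ and $0\le J\le\infty$, define

$$[w]_j=\max_{|\alpha|=j}\|\partial^\alpha w\|_\infty,\qquad\|w\|_{\delta,J}=\sum_{j=0}^J\frac{\delta^j}{(j!)^s}[w]_j .$$

For vectors and matrices we sum over the entries. Leibniz's rule and the bound $\sup_j2^{-j}(j+1)^s<\infty$ give, uniformly in $J$,

$$\|w\tilde w\|_{\delta,J}\le\|w\|_{\delta,J}\|\tilde w\|_{\delta,J},\qquad\|\nabla w\|_{\delta/2,J-1}\le C\delta^{-1}\|w\|_{\delta,J}. \tag{2}$$

We use three standard facts.

1. $V$ is the unique $C_b^2$ solution of (1) (see Ma, Wang, and Zhang 2024, Section 3).
2. If $\beta,G\in C_b^\infty$, then $\mathcal L_\beta w=G$ has a unique bounded solution. It lies in $C_b^\infty$ and is given by the Feynman–Kac formula.
3. If $w\in C_b^2$ and $\beta$ is bounded, then $\inf\mathcal L_\beta w\le\rho w\le\sup\mathcal L_\beta w$. This maximum principle also holds for degenerate $\Sigma$.

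### 2.2 Policy iteration scheme

> **Algorithm 1 (Soft policy iteration).** Set $v^0=0$. For $n=1,2,\dots$:
>
> 1. *Improvement.* Let $\pi^n(x,u)\propto\exp\big(f(x,u,\nabla v^{n-1}(x))/\lambda\big)$. Its mean drift is $\beta_n=H_p(x,\nabla v^{n-1})$.
> 2. *Evaluation.* Solve $\mathcal L_{\beta_n}v^n=H(x,\nabla v^{n-1})-\beta_n\cdot\nabla v^{n-1}$.

The increments $w_n=v^n-v^{n-1}$ satisfy $\mathcal L_{\beta_{n+1}}w_{n+1}=G_n$, where $G_0=H(\cdot,0)$ and

$$G_n=\int_0^1(1-t)\,\nabla w_n^\top H_{pp}(x,\nabla v^{n-1}+t\nabla w_n)\nabla w_n\,dt\quad(n\ge1). \tag{3}$$

Also $\mathcal L_\beta(V-v^n)=G_n$ for a bounded $\beta$, obtained by averaging $H_p$ between $\nabla v^n$ and $\nabla V$. Since $0\preceq H_{pp}\preceq CI$,

$$v^n\le v^{n+1}\le V\le v^n+C\rho^{-1}\|\nabla w_n\|_\infty^2\quad(n\ge1). \tag{4}$$

The next three lemmas are proved in Appendix A. The first says that, without any noise, the discount pays for about $\rho$ derivatives.

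**Lemma 1.** Let $\Sigma\succeq0$ be constant, $\beta,w\in C_b^\infty$ and $1\le J<\infty$. If $\rho\ge2J\|\nabla\beta\|_{\delta,J-1}$, then $\|w\|_{\delta,J}\le2\rho^{-1}\|\mathcal L_\beta w\|_{\delta,J}$.

The second expresses the smoothness of the softmax.

**Lemma 2.** There are $\delta_0,\epsilon_0,C>0$, depending only on $d,s,K,\lambda,|U|$, with the following property. If $\delta\le\delta_0$ and $\|P\|_{\delta,J}\le\epsilon_0$, then $H(\cdot,0)$, $H_{px}(\cdot,P)$ and $H_{pp}(\cdot,P)$ have $\|\cdot\|_{\delta,J}$-norm at most $C$.

The third uses the noise to regain a derivative.

**Lemma 3.** Under (A1) and (A3), if $|\beta|\le B$ and $w\in C_b^2$, then $\|\nabla w\|_\infty\le(2+4B)\nu^{-1}\|\mathcal L_\beta w\|_\infty$.

## 3 Small-noise analysis

### 3.1 Error estimates

In this subsection, constants depend only on $d,s,K,\lambda,|U|$.

**Theorem 1 (Convergence above the threshold).** Under Assumption 1 there is a constant $C_*$ such that the following hold.

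(a) If $\rho\ge C_*\log\log(1/\nu)$, then for every $n\ge1$,
$$\|V-v^n\|_\infty+\|\nabla V-\nabla v^n\|_\infty\le\rho^{-2^{n-1}}.$$

(b) For every $\nu$, we have $\|V-v^n\|_\infty\le\rho^{-2^{n-1}}$ whenever $1\le n\le\rho/C_*$.

*Proof.* **The first steps use no noise.** Fix $m\ge1$ and suppose that $\rho/m$ exceeds a large constant. For $1\le k\le m$ put
$$\delta_k=4^{-k}\delta_0,\qquad J_k=m+2-k,\qquad x_k=16^k\|w_k\|_{\delta_k,J_k}.$$
Lemmas 1 and 2 give $x_1\le C_1/\rho$. We claim that $x_k\le(C_1/\rho)^{2^{k-1}}$ for all $k\le m$.

Assume this up to some $k<m$. By (2),
$$\sum_{i\le k}\big(\|\nabla w_i\|_{\delta_{k+1},J_{k+1}}+\|D^2w_i\|_{\delta_{k+1},J_{k+1}-1}\big)\le C\sum_{i\le k}x_i\le\epsilon_0 .$$
By Lemma 2, $\nabla\beta_{k+1}=H_{px}+H_{pp}D^2v^k$ has norm at most $C$. By (3), $\|G_k\|_{\delta_{k+1},J_{k+1}}\le C16^{-k}x_k^2$. Lemma 1 now gives $x_{k+1}\le C\rho^{-1}x_k^2\le x_k^2$, which proves the claim. Hence

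$$\|\nabla w_k\|_\infty\le(C_2/\rho)^{2^{k-1}}\quad(k\le m). \tag{5}$$

Part (b) follows from (4) and (5) with $m=n$.

**The remaining steps use the noise.** Lemma 3 and (3) give $\|\nabla w_{k+1}\|_\infty\le\Gamma\|\nabla w_k\|_\infty^2$, where $\Gamma=C/\nu\ge4$. Take $m=1+\lceil\log_2\log_2\Gamma\rceil$. Then $m\le C\log\log(1/\nu)$, so (5) applies under the hypothesis of (a).

Since $\Gamma\le2^{2^{m-1}}$, we obtain $\Gamma\|\nabla w_m\|_\infty\le(2C_2/\rho)^{2^{m-1}}$. Repeated squaring yields $\|\nabla w_k\|_\infty\le(2C_2/\rho)^{2^{k-1}}$ for every $k$. Part (a) follows from (4) and $\nabla V-\nabla v^n=\sum_{k>n}\nabla w_k$, after enlarging $C_*$. ∎

The same discount suffices for the physics-informed scheme if its errors are small enough. Let $\tilde v^0=0$, and let $\tilde v^n\in C_b^2$ and $\tilde\pi^n$ be the learned values and policies. Write $q_n$ for the residual of $\tilde v^n$ in the evaluation equation of $\tilde\pi^n$, and $\hat\pi^n$ for the Gibbs policy of $\tilde v^{n-1}$.

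**Corollary 1 (Learned iterates).** In the setting of Theorem 1(a), suppose that $|q_n|+\lambda\,\mathrm{KL}(\tilde\pi^n\|\hat\pi^n)\le\varepsilon$ on $\mathbb R^d$ for all $n$. There is an integer $1\le m\le C\log\log(1/\nu)$ such that, if $\varepsilon\le\nu^{Cm}$, then
$$\|\tilde v^n-V\|_\infty\le3\varepsilon/\rho+2^{-2^{n-m}}\quad(n>m).$$

The proof is in Appendix B.

### 3.2 Stalling below the threshold

From now on $d=4$, $U=[-\frac12,\frac12]$, $\lambda=1$ and $\Sigma=2\nu I$. Constants depend only on $s$.

**Theorem 2 (Stalling).** There are constants $K,C^*$ with the following property. Let $\rho\ge1$, let $N\ge e^\rho$ be an integer, and let $0<\nu\le\exp(-N^{C^*})$. Then there are data $b(x,u)=b_0(x)+u\,g(x)$ and $r(x)$ satisfying (A2) for which
$$\|V-v^k\|_\infty\ge\exp(-e^{C^*\rho})\qquad\text{for all }1\le k\le N .$$

Let $\mathcal E_k(\rho,\nu)$ be the supremum of $\|V-v^k\|_\infty$ over all data satisfying (A2) with this $K$. Let $\rho_*(\nu)$ be the infimum of those $\rho_0\ge1$ for which $\mathcal E_k(\rho,\nu)\le2^{-2^k}$ for all $k\ge1$ and all $\rho\ge\rho_0$.

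**Corollary 2 (Sharpness).** For small $\nu$ and for large $\rho$, respectively,
$$c\log\log\tfrac1\nu\le\rho_*(\nu)\le C\log\log\tfrac1\nu,\qquad\exp(-e^{C\rho})\le\lim_{k\to\infty}\sup_\nu\mathcal E_k(\rho,\nu)\le\exp(-e^{c\rho}).$$

*Proof.* The upper bounds follow from Theorem 1 and the monotonicity in (4). The second lower bound is Theorem 2. For the first, take $N=\lfloor(\log\frac1\nu)^{1/C^*}\rfloor$ and $\rho=\log N$. Then $\mathcal E_N\ge\exp(-N^{C^*})>2^{-2^N}$ when $N$ is large. ∎

**Idea of the construction.** Write $x=(\tau,z,y_1,y_2)$. The coordinate $\tau$ is a clock that decreases at unit speed, so values propagate toward increasing $\tau$. They pass through four stages.

1. An uncontrolled expanding flow compresses a smooth bump to width $\xi^{-1}$. This costs a discount factor $\xi^{-\rho}$.
2. Control in $z$ makes the increments affine in $y$, with slopes alternating between the two axes.
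3. Control in $y_2,y_1,y_2,\dots$ passes the bump from each iterate to the next and differentiates it each time. After about $2\rho$ steps it has become a ridge of curvature about $\xi^{1/2}$.
4. Every later policy follows this ridge, although the ridge moves at a suboptimal speed.

**Parameters.** The iteration index is now $k$, and we fix $n=2\lceil\rho\rceil$. Replacing $N$ by $N^2$, we may assume $N\ge n+2$. With the constant $L\ge1$ of Lemma 4 in Appendix C, put
$$T=\Big\lfloor\frac{\log(1/\nu)}{20LN}\Big\rfloor,\qquad\xi=e^T,\qquad\text{so that }\ \nu\le\xi^{-20LN}.$$

The letter $\Lambda$ denotes a quantity in $[1,\exp(N^C)]$ that may change from line to line. Both $\exp(e^{Cn})$ and $\Lambda^{N^2}$ are of this form. The exponents $C$ do not depend on $C^*$. We choose $C^*$ last, so large that $\Lambda\le\xi^{1/100}$ at every occurrence.

**The data.** Fix cutoffs $\chi,\omega:\mathbb R\to[0,1]$ of Gevrey class $s$. The function $\chi$ is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. The function $\omega$ is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Put $\hat\chi=\chi/\int\chi$ and $\vartheta(\tau)=\sum_{j=1}^T\hat\chi(\tau+j)$.

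Let $i(j)=1$ for odd $j$ and $i(j)=2$ for even $j$. Write $\mathbf e_i$ and $\partial_i$ for the direction and derivative of $y_i$. Define
$$b_0=-\mathbf e_\tau+\vartheta(\tau)\sum_{i=1}^2y_i\,\omega(y_i/2)\,\mathbf e_i,\qquad g=\chi(\tau-1)\mathbf e_z+\sum_{j=2}^{n+1}\chi(\tau-j)\mathbf e_{i(j)} .$$
We call the strip $j<\tau<j+1$ *gate $j$*. The reward is $r=\bar r+r_*$, where $\bar r$ is given by Proposition 1 below and
$$r_*=\xi^{-n-1/2}e^{-\rho\tau}\hat\chi(\tau+T+1)\psi(y),\qquad\psi(y)=-\omega(y_1)\omega(y_2)\frac{y_1^{n/2+1}\,y_2^{n/2}}{(n/2+1)!\,(n/2)!}.$$
The fields $b_0$ and $g$ satisfy (A2) with a constant depending only on $s$. So does $r_*$, because $n\ge\rho$ and $\rho^j\le e^\rho j!$. Moreover $|r_*|\le\Lambda\xi^{-1/2}$.

For these data $H=b_0\cdot p+r+h(g\cdot p)$, where
$$h(p)=\log\frac{\sinh(p/2)}{p/2}=\frac{p^2}{24}+O(p^4).$$
The function $h$ is holomorphic for $|p|<2\pi$, and $h'$ is bounded for $|\operatorname{Im}p|\le1$. On $\mathbb R$ we have $0<h''\le\frac14$ and $|h^{(j)}|\le Cj!$ for $j\ge1$. On $[-1,1]$ we have $h''\ge\frac1{40}$. Set
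$$F(p,q)=h(q)+h'(q)(p-q),\qquad\mathcal D(p,q)=h(p)-F(p,q)\ge0,\qquad p_k=g\cdot\nabla v^k .$$
Algorithm 1 becomes

$$\rho v^k-\nu\Delta v^k-b_0\cdot\nabla v^k=r+F(p_k,p_{k-1}),\qquad\beta_k=b_0+h'(p_{k-1})g. \tag{6}$$

Bars denote the *background* iteration, which is (6) with $\nu=0$ and reward $\bar r$, solved along characteristics.

Three propositions describe the iterates. They are proved in Appendices C, D and E.

**Proposition 1 (Alternating increments).** There are a number $\eta$ with $\exp(-e^{Cn})\le\eta\le10^{-5}e^{-2n^2}$, and a reward $\bar r$ supported in $0<\tau<1$ and satisfying (A2) with a constant depending only on $s$, such that:

(i) $\|\bar v^k\|_{\delta_*,\infty}+\|\bar p_k\|_{\delta_*,\infty}+\|\nabla\bar p_k\|_{\delta_*,\infty}\le\frac12$ for $k\le n+2$, where $\delta_*=e^{-Cn^2}$.

(ii) $\nabla_y\bar w_k=\eta e^{-\rho(\tau-2)}\mathbf e_{i(k)}$ for $1\le k\le n+1$, on the set $\{2\le\tau\le n+2,\ z=0,\ |y_1|,|y_2|<\frac14\}$.

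(iii) $|\bar p_{n+2}-\bar p_{n+1}|\le\eta^{3/2}$ everywhere.

**Proposition 2 (A ridge forms).** There are functions $P(\tau)$, $\kappa(\tau)$ and $Y(\tau)\in\mathbb R^2$ with
$$P'=-\rho P,\qquad\kappa'=-\rho\kappa,\qquad Y'=-h'(P)\mathbf e_1$$
and the following properties. For $|\tau-n-\frac32|\le\frac14$, we have $P=\bar p_n(\tau,0,0)$, $|Y|\le\frac18$ and $\xi^{1/2}/\Lambda\le\kappa\le\xi^{1/2}$. Put $\tilde y=y_1-Y_1(\tau)$ and
$$\Omega_R=\Big\{|\tau-n-\tfrac32|\le\tfrac R4,\quad|z|\le R\xi^{-2},\quad\max_i|y_i-Y_i(\tau)|\le\tfrac R{2\xi}\Big\}.$$
Then $|\partial_1^j(p_n-P+\kappa\tilde y)|\le\Lambda\xi^{j-1}$ on $\Omega_1$ for $0\le j\le N$.

**Proposition 3 (The ridge persists).** On $\Omega_{1/2}$ we have $|p_{N-1}-P|\le\xi^{-1/2}$. Start the diffusion with drift $\beta_N$ at $x_*=(n+\frac32,0,Y(n+\frac32))$. With probability at least $\frac12$, it stays in $\Omega_{1/2}$ until time $\frac1{10}$.

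*Proof of Theorem 2.* The function $\bar v=\bar v^{n+2}$ solves (1) up to the residual
$$\mathcal R=-\mathcal D(\bar p_{n+2},\bar p_{n+1})-r_*-\nu\Delta\bar v .$$
By Proposition 1, $|\mathcal R|\le\eta^3/8+\Lambda\xi^{-1/2}\le\eta^3$. The maximum principle gives $|V-\bar v|\le\eta^3$. Subtracting (6) with $k=N$ from the equation for $\bar v$ gives
$$\mathcal L_{\beta_N}(\bar v-v^N)=\mathcal D(\bar p_{n+2},p_{N-1})+\mathcal R .$$

On $\Omega_{1/2}$, Propositions 1 and 3 and the bound $\rho\le n/2$ yield
$$\bar p_{n+2}-p_{N-1}\ge\eta e^{-\rho n}-\eta^{3/2}-\Lambda\xi^{-1/2}\ge\tfrac12\eta e^{-n^2/2}.$$
Thus $\mathcal D(\bar p_{n+2},p_{N-1})$ is at least $\eta^2e^{-n^2}/320$ on $\Omega_{1/2}$, and it is nonnegative elsewhere. By the Feynman–Kac formula and Proposition 3,
$$(V-v^N)(x_*)\ge\frac12\cdot\frac{e^{-\rho}}{10}\cdot\frac{\eta^2e^{-n^2}}{320}-2\eta^3\ge\eta^3\ge\exp(-e^{C\rho}).$$
By (4), the same bound holds for every $1\le k\le N$. ∎

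## 4 Discussion

**Softness does not replace noise.** Multiplying $r$ and all values by $\lambda$ transfers Theorem 2 to any temperature. At a fixed discount, convergence that is uniform over the noise level and over this class of data therefore requires a change in the algorithm.

**Very little noise is enough.** A noise level $\nu\ge\exp(-e^{c\rho})$ already gives the full Newton rate. Smoothness carries the iteration through about $\rho$ steps. By then the error is small enough to absorb the factor $1/\nu$ in Lemma 3.

**Model assumptions.** We assume constant diffusion, bounded Gevrey data and the initial guess $v^0=0$. Kim et al. (2025) allow $C^2$ data and variable diffusion, and we do not determine the threshold in that class. Corollary 1 needs very small errors in the supremum norm, so it does not certify their experiments.

**Scope of the lower bound.** The example depends on $\rho$, $N$ and $\nu$, within one fixed bounded class of data. The stall is established on a thin tube. It does not rule out noise-uniform convergence in $L^2$, or in dimensions below four.

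**Summary.** For Gevrey data, the discount needed for noise-independent doubly exponential convergence has exact order $\log\log(1/\nu)$.

## Appendix A. Proofs of Lemmas 1–3

*Lemma 1.* Let $G=\mathcal L_\beta w$. Differentiating the equation and applying the maximum principle gives
$$\rho[w]_j\le[G]_j+\sum_{l=1}^j\binom jl[\beta]_l[w]_{j-l+1}.$$
Since $\binom jl\le J\binom j{l-1}$,
$$\frac{\delta^j}{(j!)^s}\binom jl\le J\,\frac{\delta^{l-1}}{((l-1)!)^s}\,\frac{\delta^{j-l+1}}{((j-l+1)!)^s}.$$
Summing over $j\le J$ yields $\rho\|w\|_{\delta,J}\le\|G\|_{\delta,J}+J\|\nabla\beta\|_{\delta,J-1}\|w\|_{\delta,J}$. The last term can be absorbed. ∎

*Lemma 2.* It suffices to treat finite $J$. Write $\|\cdot\|$ for the norm and put $|w|'=\|w\|-[w]_0$. Then $|w\tilde w|'\le|w|'\|\tilde w\|+\|w\||\tilde w|'$, and hence $|e^w|'\le|w|'e^{\|w\|}$.

For $\phi_u=f(\cdot,u,P)/\lambda$, assumption (A2) gives $\|\phi_u\|\le C$ and $|\phi_u|'\le C(\delta_0+\epsilon_0)$. So $Z=\int_Ue^{\phi_u}du$ satisfies $Z\ge c$, and $|Z|'\le c/2$ if $\delta_0$ and $\epsilon_0$ are small. Leibniz's rule applied to $ZZ^{-1}=1$ gives $c\|Z^{-1}\|\le1+|Z|'\|Z^{-1}\|$. Therefore the Gibbs density $e^{\phi_u}/Z$ has bounded norm.

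The entries of $H_x$, $H_{px}$ and $H_{pp}$ are formed from this density and from $P,b,\nabla_xb,\nabla_xr$ by sums, products and integration over $U$. They are bounded by (2). Finally, $\|H(\cdot,0)\|\le[H(\cdot,0)]_0+\|H_x(\cdot,0)\|$. ∎

*Lemma 3.* Each directional derivative of the Gaussian density with covariance $t\Sigma$ has $L^1$ norm at most $(\pi\nu t)^{-1/2}$. Integrating against $e^{-\mu t}$ gives
$$\|\nabla w\|_\infty\le(\mu\nu)^{-1/2}\|\mu w-\tfrac12\operatorname{tr}(\Sigma D^2w)\|_\infty .$$
Take $\mu=\rho+4B^2/\nu$. By the maximum principle, the last norm is at most $(\mu/\rho)\|\mathcal L_\beta w\|_\infty+B\|\nabla w\|_\infty$. Since $B(\mu\nu)^{-1/2}\le\frac12$, we obtain the constant $2\rho^{-1}\sqrt{\mu/\nu}\le(2+4B)/\nu$. ∎

## Appendix B. Proof of Corollary 1

Let $\tilde\beta_n=\int_Ub\,\tilde\pi^n\,du$. The identity $\lambda\log\hat\pi^n=f-H$, evaluated at $\nabla\tilde v^{n-1}$, turns the learned evaluation equation into
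$$\mathcal L_{\tilde\beta_n}\tilde v^n=H(x,\nabla\tilde v^{n-1})-\tilde\beta_n\cdot\nabla\tilde v^{n-1}+q_n-\lambda\,\mathrm{KL}(\tilde\pi^n\|\hat\pi^n).$$
Pinsker's inequality gives $|\tilde\beta_n-H_p(x,\nabla\tilde v^{n-1})|\le C\sqrt\varepsilon$. Subtract the equations for $v^n$ and for $V$. Using $|\nabla w_n|\le1$ and Young's inequality, we find
$$|\mathcal L_{\tilde\beta_n}(\tilde v^n-v^n)|\le C|\nabla(\tilde v^{n-1}-v^{n-1})|+C\sqrt\varepsilon,$$

$$|\mathcal L_{\tilde\beta_n}(\tilde v^n-V)|\le C|\nabla(\tilde v^{n-1}-V)|^2+2\varepsilon. \tag{7}$$

Let $\Gamma=C'/\nu$ with $C'$ large, and put $x_n=\Gamma\|\nabla(\tilde v^n-V)\|_\infty$. Lemma 3 gives
$$\|\nabla(\tilde v^n-v^n)\|_\infty\le\Gamma^n\sqrt\varepsilon,\qquad x_n\le x_{n-1}^2+\Gamma^2\varepsilon .$$
Choose the least $m\ge1$ with $\Gamma\rho^{-2^{m-1}}\le\frac18$. The hypothesis on $\varepsilon$ ensures $\Gamma^{m+1}\sqrt\varepsilon\le\frac18$, so $x_m\le\frac14$ by Theorem 1. Induction gives $x_n\le\frac12\,2^{-2^{n-m}}+2\Gamma^2\varepsilon$ for $n\ge m$. Insert this into (7), use $\Gamma^4\varepsilon\le\frac1{64}$, and apply the maximum principle. ∎

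## Appendix C. Proof of Proposition 1

The clock allows us to use Lemma 1 with more than $\rho$ derivatives. A superscript $-$ means that suprema are taken over $\{\tau\le n+2\}$, which contains the support of $g$.

**Lemma 4.** There are constants $\delta_0\le1\le L$ with the following property. Let $\delta\le\delta_0$ and $1\le J<\infty$. Let $\beta=b_0+h'(p)g$, where $p\in C_b^\infty$ and $\|p\|_{\delta,J},\|\nabla p\|_{\delta,J}\le1$. Let $\Sigma=2\nu'I$ with $0\le\nu'\le(2JL)^{-2}$. If $G\in C_b^\infty$ vanishes for $\tau\le-\tau_*$, where $\tau_*\ge0$, then the bounded solution of $\mathcal L_\beta w=G$ satisfies
$$\|w\|^-_{\delta,J}\le e^{2JL(\tau_*+n+4)}\|G\|_{\delta,J}.$$
If $\nu'=0$ and $G=0$ for $\tau\ge n+2$, the superscript can be dropped.

*Proof.* By (2) and the power series of $h$, we have $\|\nabla\beta\|_{\delta,J}\le L$ for a constant $L$. Put $\mu=2JL$. The function $\tilde w=e^{-\mu\tau}w$ solves an equation of the same form, with source $e^{-\mu\tau}G$, drift $\beta+2\nu'\mu\mathbf e_\tau$ and discount $\rho+\mu-\nu'\mu^2\ge\mu$.

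We check that $\tilde w\in C_b^\infty$. For $\nu'>0$, the Feynman–Kac formula gives $|w|\le\text{const}\cdot e^{\mu\tau}$, and interior estimates bound the derivatives. For $\nu'=0$, the solution vanishes for $\tau\le-\tau_*$, and characteristics cross the strip where $\beta$ is nonconstant in bounded time.

Lemma 1 now gives $\|\tilde w\|_{\delta,J}\le\|e^{-\mu\tau}G\|_{\delta,J}$. The norm of $e^{-\mu\tau}$ on $\{\tau\ge-\tau_*\}$ is at most $e^{\mu(\tau_*+1)}$, and $\|e^{\mu\tau}\|^-_{\delta,J}\le e^{\mu(n+3)}$. This proves the estimate. In the last case, $w$ is proportional to $e^{-\rho\tau}$ for $\tau\ge n+2$. ∎

**Step 1: the leading term of each increment.** Put $m=n+1$. For $\theta\in\mathbb C^m$ with $\max_k|\theta_k-1|<\frac14$, and complex $|z|<\frac18$, define
$$\Phi_m=\theta_m,\qquad\Phi_k(z)=\theta_k+\int_0^z\sqrt{\Phi_{k+1}(\zeta)}\,d\zeta\quad(1\le k<m).$$
By downward induction, $|\Phi_k-1|<\frac12$. So these functions are holomorphic in $(z,\theta)$, with $(\Phi_k')^2=\Phi_{k+1}$ and $\Phi_k(0)=\theta_k$.

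In gate 1, with $t=\tau-1$, consider the background equations
$$(\rho+\partial_t)\mathsf v^k=F(\chi\partial_z\mathsf v^k,\chi\partial_z\mathsf v^{k-1}),\qquad\mathsf v^k|_{t=0}=\epsilon\Phi_1\quad(k\ge1),\qquad\mathsf v^0=0 .$$
Let $d_0=1/(64m)$ and $\epsilon_1=cd_0^2$ with $c$ small, and allow complex $|\epsilon|\le\epsilon_1$. We claim that, for $k\le m$ and $|z|<\frac18-2kd_0$, the function $\mathsf v^k$ is holomorphic in $(z,\theta,\epsilon)$ and bounded by $2|\epsilon|$.

Indeed, Cauchy's estimate gives $|\partial_z\mathsf v^{k-1}|\le2|\epsilon|/d_0$ on a disc whose radius is smaller by $d_0$. There the transport equation for $\mathsf v^k$ has speed at most $d_0$ and source at most $|\epsilon|/2$. Integration along complex characteristics proves the claim.

The speed is $O(\epsilon)$, and $\mathcal D(p,q)=(p-q)^2(\frac1{24}+O(|p|+|q|))$. The increment equation therefore gives, inductively,
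$$\mathsf v^k-\mathsf v^{k-1}=\epsilon^{2^{k-1}}A_k(t)\Phi_k(z)+O(\epsilon^{2^{k-1}+1}),$$
where
$$A_1=e^{-\rho t},\qquad A_{k+1}'+\rho A_{k+1}=\chi^2A_k^2/24,\qquad A_{k+1}(0)=0 .$$
The minimum $l_k$ of $A_k$ on $[\frac14+\frac k{2m},1]$ satisfies $l_1\ge e^{-\rho}$ and $l_{k+1}\ge e^{-\rho}l_k^2/(48m)$. Hence $\exp(-e^{Cn})\le A_k(1)\le1$.

**Step 2: prescribing the increments.** Take $\epsilon=\exp(-e^{C_3n})$ with $C_3$ large. Put
$$\gamma_k=\epsilon^{2^{k-1}}A_k(1),\qquad\Psi_k(\theta)=\gamma_k^{-1}(\mathsf v^k-\mathsf v^{k-1})\big|_{t=1,\,z=0}.$$
Cauchy's estimate in $\epsilon$ gives
$$|\Psi_k(\theta)-\theta_k|\le2\epsilon\,\epsilon_1^{-2^{k-1}-1}/A_k(1)\le\tfrac1{32}.$$
By Cauchy's estimate in $\theta$, the map $\Psi-\mathrm{id}$ is $\frac14$-Lipschitz in the maximum norm on the polydisc of radius $\frac18$ about $(1,\dots,1)$.

Put $\eta=\frac1{32}\min_k\gamma_k$. For complex $|y_1|,|y_2|<2$, the contraction principle gives a solution $\theta(y)$ of
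$$\Psi_k(\theta)=1+\eta y_{i(k)}/\gamma_k\qquad(1\le k\le m).$$
This solution is holomorphic, and it is real for real $y$. Define
$$\bar r=\epsilon\,\hat\chi(\tau)e^{-\rho(\tau-1)}\,\omega(16z)\omega(y_1)\omega(y_2)\,\Phi_1(z;\theta(y)).$$
Cauchy's estimates give $\|\bar r\|_{\delta_0,\infty}\le Ce^{2\rho}\epsilon\le1$, after decreasing the constant $\delta_0$. Thus $\bar r$ satisfies (A2).

At $\tau=1$, every $\bar v^k$ with $k\ge1$ equals $\epsilon\Phi_1$ on $\{|z|\le\frac1{32},\ |y_i|\le\frac12\}$. The speeds are at most $d_0$, so by induction $\bar v^k=\mathsf v^k$ in gate 1 for $|z|<\frac1{32}-kd_0$ and $|y_i|\le\frac12$. In particular,
$$\bar w_k(2,0,y)=\gamma_k+\eta y_{i(k)}\qquad(|y_i|\le\tfrac12,\ k\le m).$$

In the later gates $z$ is only a parameter. Functions that are affine in $y$, with slopes proportional to $e^{-\rho\tau}$ and suitable constant terms, solve the background equations there. Their speeds are at most $m\eta$, so the region of agreement shrinks by at most $nm\eta$ per iterate. Since $nm^2\eta<\frac14$, this proves (ii).

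**Step 3: global bounds.** Put $Q=8e^{2L(n+4)}$. Apply Lemma 4 with $\nu'=0$ for every $J$, keeping only the term of order $J$ on the left. For $G$ supported in $0\le\tau\le n+2$, summation gives $\|w\|_{4\delta/Q,\infty}\le2\|G\|_{\delta,\infty}$.

Let $\delta_k=\delta_0Q^{-k}$ and $x_k=\delta_k^{-2}\|\bar w_k\|_{\delta_k,\infty}$. At radius $\delta_k/4$, (2) bounds the three norms in (i) by $C(x_1+\dots+x_k)$, and it bounds the norm of $\bar p_k-\bar p_{k-1}$ by $C\delta_kx_k$.

The source for $\bar w_{k+1}$ is $\mathcal D(\bar p_k,\bar p_{k-1})$. Hence $x_{k+1}\le CQ^2x_k^2$ as long as $x_1+\dots+x_k$ is small. Since $x_1\le CQ^2e^{2\rho}\epsilon$, induction gives
$$x_k\le(e^{Cn}\epsilon)^{2^{k-1}}.$$
This proves (i) and shows that $|\bar p_{n+2}-\bar p_{n+1}|\le(e^{Cn}\epsilon)^{2^{n+1}}$. On the other hand, $\epsilon^{2^n}\exp(-e^{Cn})\le\eta\le\epsilon$. The constants in these two bounds do not depend on $C_3$. Taking $C_3$ large gives (iii) and the stated range of $\eta$. ∎

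## Appendix D. Proof of Proposition 2

Write $\dot w=g\cdot\nabla w$ and $a_k=\xi^{k-n-1/2}$. For $0\le k\le n+1$, put $\|w\|_{(k)}=\|w\|_{4^{-k}/\xi,\,4N-2k}$. By (2),
$$\xi^{-1}\|\nabla w\|_{(k+1)}+\xi^{-2}\|D^2w\|_{(k+1)}\le\Lambda\|w\|_{(k)} .$$
Also $[w]_j\le\Lambda\xi^j\|w\|_{(k)}$ for $j\le2N$. Proposition 1(i) holds in all of these norms.

**Step 1: the linearized iteration.** Let $B_k=\partial_qF(\bar p_k,\bar p_{k-1})=h''(\bar p_{k-1})(\bar p_k-\bar p_{k-1})$. Set $\varphi_0=0$, and for $1\le k\le n$ let $\varphi_k$ be the bounded solution of

$$\rho\varphi_k-b_0\cdot\nabla\varphi_k-h'(\bar p_{k-1})\dot\varphi_k=r_*+B_k\dot\varphi_{k-1}. \tag{8}$$

Direct substitution shows that
$$\varphi_1=a_0e^{-\rho\tau}\,\psi\Big(y\,e^{\int_{-\infty}^\tau\vartheta}\Big)\int_{-\infty}^{\tau+T+1}\hat\chi .$$
For $\tau\ge0$ this equals $a_0e^{-\rho\tau}\psi(\xi y)$. Its $(0)$-norm is at most $\Lambda a_0$ on $\{\tau\ge0\}$, and at most $\Lambda\xi^\rho a_0\le1$ globally.

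For $k\ge2$, the difference $\varphi_k-\varphi_1$ solves (8) with source $h'(\bar p_{k-1})\dot\varphi_1+B_k\dot\varphi_{k-1}$, which is supported in the gates. Lemma 4 and induction give $\|\varphi_k-\varphi_1\|_{(k-1)}\le\Lambda a_{k-1}$, and therefore

$$\|\dot\varphi_k\|_{(k)}+\xi^{-1}\|\nabla\dot\varphi_k\|_{(k)}\le\Lambda a_k,\qquad\|\Delta\varphi_k\|_{(k)}\le\Lambda\xi^2. \tag{9}$$

Here and in Step 2, each of the at most $n$ induction steps multiplies the constant by one fixed $\Lambda$.

**Step 2: nonlinear terms and noise.** Let $E_k=v^k-\bar v^k-\varphi_k$ and $d_k=p_k-\bar p_k=\dot\varphi_k+\dot E_k$, so that $E_0=d_0=0$. Subtracting the equations gives
$$\begin{aligned}\mathcal L_{\beta_k}E_k={}&\nu\Delta(\bar v^k+\varphi_k)+\big[h'(p_{k-1})-h'(\bar p_{k-1})\big]\dot\varphi_k+B_k\dot E_{k-1}\\&+\big[F(\bar p_k,p_{k-1})-F(\bar p_k,\bar p_{k-1})-B_kd_{k-1}\big].\end{aligned}$$
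We claim that $\|E_k\|^-_{(k)}\le\Lambda\xi^{-1/2}a_{k-1}$ for $1\le k\le n$. The claim for $k-1$ implies
$$\|\dot E_{k-1}\|_{(k)}+\xi^{-1}\|\nabla\dot E_{k-1}\|_{(k)}\le\Lambda\xi^{-1/2}a_{k-1}\le a_{k-1}.$$
Since $\xi a_{k-1}\le\xi^{-1/2}$, this and (9) give $\|p_{k-1}\|_{(k)},\|\nabla p_{k-1}\|_{(k)}\le1$. So Lemma 4 applies to $\beta_k$.

The last three source terms are supported in the gates. By Taylor's formula, their total norm is at most
$$\Lambda\big(a_{k-1}a_k+\xi^{-1/2}a_{k-1}+a_{k-1}^2\big)\le\Lambda\xi^{-1/2}a_{k-1}.$$
Lemma 4 with $\tau_*=0$ multiplies this by $\Lambda$.

For the first source term we use $\tau_*=T+1$. Its contribution is at most $\Lambda\xi^{8LN+2}\nu\le\xi^{-1/2}a_0$. The claim follows, and in particular

$$\|\dot E_n\|_{(n+1)}\le\Lambda\xi^{-1}. \tag{10}$$

**Step 3: the chain of Jordan blocks.** Since $\varphi_1$ does not depend on $z$, we have $\varphi_k=\varphi_1$ for $\tau\le2$ and all $k\ge1$.

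In gate $j\ge2$, restrict to $z=0$, and put $\tilde\varphi_k=e^{\rho\tau}\varphi_k$ and $\chi_j=\chi(\tau-j)$. Equation (8) becomes
$$\partial_\tau\tilde\varphi_k=\chi_jh'(\bar p_{k-1})\,\partial_{i(j)}\tilde\varphi_k+\chi_jB_k\,\partial_{i(j)}\tilde\varphi_{k-1}.$$
By Proposition 1(ii), the coefficients depend only on $\tau$ when $|y_i|<\frac14$. The supports move by at most $n(n+1)\eta\le\frac18$ in total, so they stay in this region. For $k\ge2$ there are two cases.

- If $k-j$ is odd, then $B_k=0$. The gate only translates $\tilde\varphi_k$.
- If $k-j$ is even, then $\bar p_{k-1}=\bar p_{k-2}$. So $\tilde\varphi_k$ and $\tilde\varphi_{k-1}$ have the same velocity, and $B_{k-1}=0$. The gate maps $\tilde\varphi_k$ to a translate of $\tilde\varphi_k+M_{jk}\,\partial_{i(j)}\tilde\varphi_{k-1}$, where $M_{jk}=\int\chi_jB_k\,d\tau\in[\Lambda^{-1},1]$.

After gates $2,\dots,n$, the function $\tilde\varphi_n$ is thus a sum of at most $2^{n-1}$ translated derivatives of $a_0\psi(\xi\,\cdot)$, with coefficients at most $1$. Exactly one term has order $n-1$. It arises by passing from index $j-1$ to index $j$ in every gate $j$. Its multi-index is $\alpha=(n/2-1,n/2)$, and its coefficient is $M=\prod_{j=2}^nM_{jj}\in[\Lambda^{-1},1]$.

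Since $n$ is even, gate $n+1$ only translates $\tilde\varphi_n$, and $\bar p_{n-1}=\bar p_n$ there. Let $Y(\tau)$ be the centre of the leading term. Where $\chi_{n+1}=1$, put $P=\bar p_n(\tau,0,0)$ and $\kappa=Me^{-\rho\tau}\xi^{1/2}$. These functions satisfy the stated differential equations, which we use to extend them to all $\tau$.

On $[-\frac12,\frac12]^2$ we have $\partial^\alpha\psi=-y_1^2/2$. Hence on $\Omega_1\cap\{z=0\}$,
$$|\partial_1^j(\dot\varphi_n+\kappa\tilde y)|\le\Lambda a_0\xi^{n-1+j}=\Lambda\xi^{j-3/2}\qquad(j\le N).$$
Moreover $|\partial_z\partial_1^j(\bar p_n+\dot\varphi_n)|\le\Lambda\xi^{j+1}$, so passing to $|z|\le\xi^{-2}$ costs at most $\Lambda\xi^{j-1}$. Together with (10), this proves the proposition. ∎

## Appendix E. Proof of Proposition 3

For $n\le k\le N$ put
$$\kappa_k=2^{n-k}\kappa,\qquad\hat p_k=P-\kappa_k\tilde y,\qquad e_k=p_k-\hat p_k .$$
On $\Omega_1$ we still have $\kappa_k\ge\xi^{1/2}/\Lambda$.

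**Step 1: a crude global bound.** Let $S_{k,j}=2+\max_{l\le j}[v^k]_l$. Differentiate the equation
$$\mathcal L_{\beta_k}v^k=r+h(p_{k-1})-p_{k-1}h'(p_{k-1})$$
up to $j$ times, and apply Lemma 3 and the maximum principle. For $1\le j\le N$ this gives
$$S_{k,1}\le\frac\Lambda\nu S_{k-1,1},\qquad S_{k,j+1}\le\frac\Lambda\nu\max\{S_{k-1,j+1},S_{k,j}\}^{j+1}.$$
By induction on $k+j$, for $k\le N$ and $1\le j\le N+1$,

$$\log S_{k,j}\le(N+2)^{k+j}\log(\Lambda/\nu)\le\Lambda\log\xi\le\xi^{1/4}. \tag{11}$$

**Step 2: confinement.** Let $n<k\le N$, and suppose that $|e_{k-1}|\le\xi^{-3/4}$ on $\Omega_R$, where $R\le1$. Start the diffusion $X$ with drift $\beta_k$ in $\Omega_R$. There $\beta_k=-\mathbf e_\tau+h'(p_{k-1})\mathbf e_1$.

Outside an event of probability at most $e^{-\xi}$, we have $\sup_{t\le1}|\sqrt{2\nu}W_t|\le\xi^{-4}$. We claim that then, until time $1$ or the exit from $\Omega_R$,

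$$|\tau_t-\tau_0+t|,\ |z_t-z_0|,\ |y_{2,t}-y_{2,0}|\le\xi^{-4},\qquad|\tilde y_t|\le\max\Big\{|\tilde y_0|,\frac1{8\xi}\Big\}+2\xi^{-4}. \tag{12}$$

Only the last bound needs proof. Put
$$Z_t=y_{1,0}+\int_0^th'(p_{k-1}(X_{t'}))\,dt'-Y_1(\tau_0-t).$$
Then $Z_0=\tilde y_0$ and $|Z_t-\tilde y_t|\le2\xi^{-4}$. Since $h'$ is increasing, $Z_t'$ has the sign of
$$p_{k-1}(X_t)-P(\tau_0-t)=-\kappa_{k-1}\tilde y_t+O(\xi^{-3/4}).$$
When $|Z_t|\ge1/(8\xi)$, the first term on the right has size at least $\xi^{-1/2}/\Lambda$. So $Z_t'$ and $Z_t$ have opposite signs, which proves (12).

**Step 3: the error equation.** In $\Omega_1$ we have $p_k=\partial_1v^k$. With $\mathcal T=\rho+\partial_\tau-\nu\Delta$, equation (6) gives $\mathcal Tp_k=\partial_1F(p_k,p_{k-1})$.

The affine profiles nearly solve this equation. For $k>n$, put $\zeta=2\kappa_k\tilde y$, which is $O(\xi^{-1/2})$. Then
$$(\rho+\partial_\tau)\hat p_k=-\kappa_kh'(P),\qquad\partial_1F(\hat p_k,\hat p_{k-1})=-\kappa_k\big[h'(P-\zeta)+\zeta h''(P-\zeta)\big].$$
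The bracket equals $h'(P)+O(\zeta^2)$; this cancellation is the reason for halving $\kappa_k$ at each step. Therefore $\mathcal R_k=\partial_1F(\hat p_k,\hat p_{k-1})-\mathcal T\hat p_k$ satisfies $|\partial_1^j\mathcal R_k|\le\Lambda\xi^{j-1/2}$ for $j\le N$.

Write $\mathsf m=h'(p_{k-1})$. Subtracting the two equations gives $\mathcal Te_k-\partial_1(\mathsf m\,e_k)=\mathcal G$, where
$$\mathcal G=\mathcal R_k+\partial_1\Big[e_{k-1}\int_0^1h''(\hat p_{k-1}+te_{k-1})(\kappa_k\tilde y-te_{k-1})\,dt\Big].$$
Differentiating $j$ times,

$$\big(\mathcal L_{\beta_k}-(j+1)\partial_1\mathsf m\big)\partial_1^je_k=\partial_1^j\mathcal G+\sum_{l=2}^{j+1}\binom{j+1}l\,\partial_1^l\mathsf m\;\partial_1^{j+1-l}e_k. \tag{13}$$

**Step 4: induction.** We bound $\xi^{-j}|\partial_1^je_k|$ for $n\le k\le N-1$ and $0\le j\le N-k+1$, taking the pairs $(k,j)$ in lexicographic order. For $k=n$, Proposition 2 gives the bound $\Lambda/\xi$ on $\Omega_1$.

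Let $k>n$. Suppose that all earlier quantities are at most $\mathfrak e$ on $\Omega_R$, where $\xi^{-1}\le\mathfrak e\le\xi^{-3/4}$. The chain rule gives, on $\Omega_R$,
$$\partial_1\mathsf m\le-\xi^{1/2}/\Lambda,\qquad|\partial_1^l\mathsf m|\le\Lambda\xi^{l-1/2}\quad(1\le l\le j+1),\qquad|\partial_1^j\mathcal G|\le\Lambda\xi^{j+1/2}\mathfrak e .$$
So (13) has killing rate at least $\xi^{1/2}/\Lambda$, and its right side is at most $\Lambda\xi^{j+1/2}\mathfrak e$ in absolute value.

Start $X$ in $\Omega_{R'}$, where $R'=R-1/(2N^2)\ge\frac12$. By (12), it stays in $\Omega_R$ until time $t_0=1/(16N^2)$, except with probability at most $e^{-\xi}$. Apply the Feynman–Kac formula to (13), stopped at $t_0$ or at the exit from $\Omega_R$. Bounding the terminal value by (11), we obtain on $\Omega_{R'}$
$$\xi^{-j}|\partial_1^je_k|\le\Lambda\mathfrak e+2e^{\xi^{1/4}}\big(e^{-\xi^{1/2}/\Lambda}+e^{-\xi}\big)\le\Lambda\mathfrak e .$$

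This $\Lambda$ does not depend on $(k,j)$, and there are fewer than $N^2$ pairs. Thus $R$ stays above $\frac12$, and $\mathfrak e$ stays below $\Lambda^{N^2}/\xi\le\xi^{-3/4}$. The induction closes.

In particular, $|e_{N-1}|\le\xi^{-3/4}$ on $\Omega_{1/2}$, where also $\kappa_{N-1}|\tilde y|\le\frac14\xi^{-1/2}$. This proves the first assertion. The second follows from (12) with $k=N$, $R=\frac12$ and $X_0=x_*$, because $\frac1{10}<\frac18$. ∎
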